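# Minimax-Optimal Fully First-Order Online Bilevel Optimization without Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax local regret of online bilevel optimization (OBO) when the inner objective satisfies only the Polyak–Łojasiewicz (PL) condition. This setting was left open by Jia and Chen (2026). The inner solutions may form a curved set that moves over time. We extend bilevel local regret, the value variation $V_T$ and the drift $H_{2,T}$ to such sets, and we assume nothing about the variation of gradients or Hessians.

With exact gradients, $O(\kappa\log T)$ queries per round give regret $O(1+V_T+H_{2,T})$, which is optimal. With at most $c\kappa$ queries per round, every algorithm has linear regret even when $V_T=H_{2,T}=0$. With polylogarithmically many stochastic gradients per round, the minimax regret is
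$$\widetilde\Theta\big(T^{2/3}(1+V_T)^{1/3}+T^{4/5}H_{2,T}^{1/5}\big).$$
We also obtain the optimal rate for every larger budget and every noise level. Hessian-vector products improve both terms polynomially, so avoiding them has an unavoidable cost.

## 1 Introduction

In OBO, a learner commits to a decision $(x_t,y_t)$ in each round $t\in[T]$ and then receives feedback about the problem
$$\min_{x\in\mathbb R^{d_1},\,y\in\mathbb R^{d_2}} f_t(x,y)\quad\text{s.t.}\quad y\in S_t(x):=\operatorname*{argmin}_{u} g_t(x,u).\tag{P1}$$
The local regret guarantees we know of require $g_t(x,\cdot)$ to be strongly convex. Under that assumption, Jia and Chen [1] used a penalty method to dispense with Hessian-vector products (HVPs). They asked for a regret notion and efficient algorithms for non-convex PL inner objectives, the usual model for overparameterized training.

Three obstacles arise. First, the hyper-objective $\min_{y\in S_t(x)}f_t(x,y)$ need not be differentiable. Second, the penalty $f_t+\lambda g_t$ need not be PL, as $f=\sin y_1$, $g=y_2^2/2$ shows. Third, an average of PL functions need not be PL, so feedback from different rounds cannot simply be pooled.

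**Table 1.** Deterministic OBO. SC means strongly convex, and $\kappa$ is the condition number.

| Result | Inner level | Gradient queries | HVP | Local regret |
|---|---|---|---|---|
| AOBO [2] | SC | $O(T\log T+H_{2,T})$ | Yes | $O(1+V_T)$ |
| F²OBO [1] | SC | $O(T\log T)$ | No | $O(1+V_T+H_{2,T})$ |
| AF²OBO [1] | SC | $O(T^2+TH_{2,T})$ | No | $O(\log T+V_T)$ |
| **Theorem 3.1** | PL | $O(\kappa\log T)$ per round | No | $O(1+V_T+H_{2,T})$ |
| **Theorem 5.1** | PL | Any number | No | $\Omega(V_T+H_{2,T})$ |
| **Theorem 3.2** | PL | $\le c\kappa$ per round | Allowed | $\Omega(T)$ at $V_T=H_{2,T}=0$ |

**Table 2.** Stochastic OBO at a constant noise level, with $V=1+V_T$ and $H=H_{2,T}$. SOGD assumes smooth sample functions, and $E_T$ collects its gradient and Hessian variations.

| Result | Inner level | Samples | HVP | Local regret |
|---|---|---|---|---|
| SOGD [3] | SC | $O(T)$ | Yes | $O(T^{1/3}V+T^{2/3}(H+E_T))$ |
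| SF²OBO [1] | SC | $\widetilde O(T^{5/3})$ | No | $O(T^{2/3}+V+H)$ |
| **Theorems 4.1, 5.1** | PL | $\widetilde\Theta(T^{5/3})$ | No | $\widetilde\Theta(V+H+T^{4/9}V^{1/3}+T^{8/15}H^{1/5})$ |
| **Theorems 4.1, 5.1** | PL | $\widetilde\Theta(T)$ | No | $\widetilde\Theta(T^{2/3}V^{1/3}+T^{4/5}H^{1/5})$ |
| **Theorem 5.2** | PL | $\widetilde\Theta(T)$ | Yes | $\widetilde O(\sqrt{TV}+T^{2/3}H^{1/3})$ |

### 1.1 Our Contributions

We define a local regret for (P1) that equals the usual one when the inner solution is unique. Algorithm 1 attains the regret of F²OBO under the PL condition alone, with the same order of queries. We then prove two limits. An inner loop of length $\Omega(\kappa)$ is necessary, and no amount of computation removes $H_{2,T}$.

Our main result is the stochastic minimax rate. Algorithm 2 attains it in every dimension, and the lower bound holds for all randomized algorithms with at most three variables. The upper bound also improves on [1] for unconstrained strongly convex problems. At the same sample size, its regret is polynomially smaller whenever $V_T$ and $H_{2,T}$ are polynomially below $T^{2/3}$.

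Both algorithms repeatedly subtract from $\nabla f_t$ vectors that are normal to the solution set. The normal spaces depend only on that set, so successive steps may use unrelated Hessians from different rounds.

### 1.2 Related Work

**Bilevel Optimization.** Offline PL problems have been treated by penalties [7] and by generalized implicit differentiation [8, 9]. The pseudoinverse hypergradient used below appears in [8, 9]. Kwon et al. [10] and Chen et al. [11] obtain first-order rates for the hyper-objective when the penalty function is also PL. Masiha et al. [12] study manifolds of inner solutions.

Stochastic first-order lower bounds of order $\epsilon^{-6}$ appear in [13] for a special oracle and in [14, 15] for the standard one. We share their idea of hiding a small perturbation in $g$, and [15] also uses a sinusoidal coupling. Alternating tangent steps with restoration goes back to Rosen [16]. Finite-difference HVPs are used for bilevel problems in [17].

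**Online Bilevel Optimization.** Window-averaged regret was studied in [4, 5, 6], and the unaveraged regret in [1, 2, 3]. All of these works assume strong convexity. Jia et al. [2] prove an $\Omega(1+V_T)$ bound for a class of span-based methods. Epoch-based algorithms and blockwise lower bounds under a variation budget follow Besbes et al. [18].

## 2 Preliminaries

### 2.1 Notations and Assumptions

Norms are Euclidean or operator norms, and $A^+$ is the pseudoinverse. Let $Y(x,y)=y$ be the coordinate projection, and put
$$\mathcal M_t=\{(x,y):y\in S_t(x)\},\qquad \rho_t(x,y)=\operatorname{dist}(y,S_t(x)),$$
$$J_t=\begin{bmatrix}\nabla^2_{xy}g_t\\ \nabla^2_{yy}g_t\end{bmatrix},\qquad A_t=YJ_t=\nabla^2_{yy}g_t.$$
Fix $L,M\ge1\ge\mu>0$ and $\kappa=L/\mu$. The constants $C,c>0$ depend only on $L,\mu,M$ and may change between lines. The notation $\widetilde O$ also hides powers of $\log T$.

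**Assumption 2.1.** Each $f_t$ and $\nabla f_t$ is $L$-Lipschitz. Also $f_t\ge-M$ on $\mathcal M_t$, and $f_1(0,0)\le M$.

**Assumption 2.2.** Each $g_t$ is $C^2$, the maps $\nabla g_t$ and $J_t$ are $L$-Lipschitz, and $\|\nabla_yg_1(0,0)\|\le M$. For all $x,y$, the set $S_t(x)$ is nonempty and
$$\|\nabla_yg_t(x,y)\|^2\ge2\mu\big(g_t(x,y)-\min_u g_t(x,u)\big).$$

**Assumption 2.3.** The functions are fixed in advance. After playing in round $t$, the learner makes at most $K$ adaptive queries to $\nabla f_t$ or $\nabla g_t$, at any points. Each answer uses fresh independent randomness, is unbiased, and has variance at most $\sigma^2$.

### 2.2 Local Regret for the Single-Level Reformulation

By the PL condition, (P1) is equivalent to
$$\min_{x,y}f_t(x,y)\quad\text{s.t.}\quad\nabla_yg_t(x,y)=0.\tag{P2}$$
At points of $\mathcal M_t$, define
$$\Pi_t=I-J_tA_t^+Y,\qquad G_t=\Pi_t\nabla f_t.$$
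The $x$-part of $G_t$ is the pseudoinverse hypergradient. Its $y$-part is the gradient of $f_t$ along $S_t(x)$. By Lemma A.2, $G_t$ vanishes exactly at the KKT points of (P2).

We charge the learner for the worst inner solution near its decision:
$$R_t(x,y)=\max\big\{\|G_t(x,u)\|^2:\ u\in S_t(x),\ \|u-y\|\le2\rho_t(x,y)\big\},$$
$$\mathrm{BLReg}(T)=\sum_{t=1}^TR_t(x_t,y_t),\qquad \mathrm{BLReg}^+(T)=\mathrm{BLReg}(T)+\sum_{t=1}^T\min\{1,\rho_t(x_t,y_t)^2\}.$$
Our upper bounds hold for $\mathrm{BLReg}^+$ and our lower bounds for $\mathrm{BLReg}$. The rates are therefore the same whether or not infeasibility is charged.

Call rounds $s,t$ **$(v,h)$-close** if, for every $x$, each $y\in S_s(x)$ has a *partner* $y'\in S_t(x)$ with
$$\|y-y'\|\le h,\qquad |f_s(x,y)-f_t(x,y')|\le v,$$
and the same holds with $s$ and $t$ exchanged. These bounds add along consecutive rounds. Choose any $(v_t,h_t)$ for which rounds $t-1,t$ are $(v_t,h_t)$-close, and set
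$$V_T=\sum_{t=2}^Tv_t,\qquad H_{2,T}=\sum_{t=2}^Th_t^2.$$
Our upper bounds hold for every such choice.

If $S_t(x)=\{y_t^*(x)\}$, then $A_t$ is invertible on $\mathcal M_t$ by Lemma A.2(c). In that case $G_t=(\nabla F_t,0)$ with $F_t(x)=f_t(x,y_t^*(x))$. So $\mathrm{BLReg}$ and the smallest $V_T,H_{2,T}$ are exactly those of [1] with $\mathcal X=\mathbb R^{d_1}$.

## 3 A Fully First-Order Algorithm under the PL Condition

### 3.1 Residual Fully First-order Online Bilevel Optimizer (RF²OBO)

On $\mathcal M_t$, the iteration $r\leftarrow r-J_tYr/L$ started from $\nabla f_t$ converges linearly to $G_t$. We implement it with gradient differences. Hats denote oracle answers.

> **Procedure Residual$(x,y;B)$.** Use $\ell$ consecutive batches of $B$ pairs of queries. Both queries of a pair are made in the same round.
>
> 1. Let $r_1$ be the mean of $\widehat\nabla f_t(x,y)$ over the first batch.
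> 2. For $k=1,\dots,\ell-1$, put $w=Yr_k$ and use the next batch to form
> $$r_{k+1}=r_k-\frac{\|w\|}{L\delta}\operatorname{mean}\Big[\widehat\nabla g_t\big(x,y+\delta w/\|w\|\big)-\widehat\nabla g_t(x,y)\Big].$$
> If $w=0$, set $r_{k+1}=r_k$.
> 3. Return $r_\ell$.

Let $\operatorname{clip}$ denote projection onto the ball of radius $2\kappa L$ about the origin.

> **Algorithm 1 (RF²OBO).** Start at $(x_1,y_1)=(0,0)$. In round $t$:
>
> 1. Play $(x_t,y_t)$.
> 2. From $y_t$, take $\ell$ gradient steps of size $1/L$ on $g_t(x_t,\cdot)$ to obtain $\tilde y_t$.
> 3. Compute $(\hat a,\hat b)=\operatorname{clip}(\mathrm{Residual}(x_t,\tilde y_t;1))$.
> 4. Set $x_{t+1}=x_t-\eta^2\hat a$ and $y_{t+1}=\tilde y_t-\eta\hat b$.

**Theorem 3.1.** *Suppose Assumptions 2.1–2.3 hold with $\sigma=0$. Let $\ell=\lceil3\kappa\log(2T)\rceil$ and $\delta=1/T$, and let $\eta$ be the constant of Lemma B.1. Algorithm 1 makes at most $3\ell$ queries per round and satisfies*
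$$\mathrm{BLReg}^+(T)\le C(1+V_T+H_{2,T}).$$

### 3.2 Impossibility of Single-Loop Algorithms

For strongly convex functions with a common minimizer, one gradient step per round approaches that minimizer linearly. Under the PL condition, all progress can be lost between rounds.

**Theorem 3.2.** *There are absolute constants $L_0,c_0>0$ such that the following holds. Let $L=M=L_0$, $1\le K\le c_0\kappa$ and $d_1=1$, and let $d_2$ be large enough in terms of $K$ and $T$. For every randomized algorithm, some sequence satisfying Assumptions 2.1 and 2.2 has unique inner solutions, $V_T=H_{2,T}=0$, and*
$$\mathbb E\,\mathrm{BLReg}(T)\ge T/4.$$
*This holds even if each query returns all derivatives of $f_t$ and $g_t$ exactly.*

Thus the per-round cost of Algorithm 1 is optimal up to $O(\log T)$. A single-loop guarantee under PL needs assumptions beyond $V_T$ and $H_{2,T}$.

## 4 RF²OBO with Stochastic Gradients

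The stochastic algorithm holds its decision fixed for epochs of $m$ rounds. A drift $h$ can tilt the normal spaces by $\sqrt h$, which would bias one long call to Residual. We therefore average many short calls.

For $\sigma>0$ and a large constant $C_1$, set
$$\ell=\lceil C_1\log(2T)\rceil,\qquad K_0=\Big\lfloor\frac K{6\ell^2}\Big\rfloor,\qquad \xi=\frac{6\sigma}{\sqrt{K_0}},$$
$$\delta=\Big(\frac{\sigma^2}{mK_0}\Big)^{1/4},\qquad B=\Big\lceil\frac{\ell\sigma^2}{\delta^2}\Big\rceil,\qquad n=\Big\lfloor\frac{\ell mK_0}B\Big\rfloor.$$
Divide each round into $3\ell$ *slots* of $2\ell K_0$ queries.

A *robust gradient* from $i$ slots is the median-of-means estimate of [19]. Query $\nabla_yg_t$ at one point, split each slot evenly among $\ell$ groups, and compute the group means. Among balls centered at a group mean that contain more than half of the means, take a smallest one and return its center.

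> **Algorithm 2 (SRF²OBO).** Start at $(x^1,y^1)=(0,0)$. Play $(x^j,y^j)$ throughout epoch $j$, and use its slots in the following order.
>
> 1. *Coarse restoration ($\ell$ slots).* Starting from $w=y^j$, repeat at most $\ell$ times: compute a robust gradient $\hat g$ at $(x^j,w)$ from one slot, stop if $\|\hat g\|\le3\xi$, and otherwise set $w\leftarrow w-\hat g/L$. Skip unused slots.
> 2. *Fine restoration ($\ell m$ slots).* Take $\ell$ more steps $w\leftarrow w-\hat g/L$, each with a robust gradient from $m$ slots. Undo this stage if it moved $w$ by more than $1$. Call the result $\tilde y^j$.
> 3. *Estimation ($\ell m$ slots).* Let $(\hat a,\hat b)$ be the clipped mean of $n$ consecutive calls to $\mathrm{Residual}(x^j,\tilde y^j;B)$.
> 4. Set $x^{j+1}=x^j-\eta^2\hat a$ and $y^{j+1}=\tilde y^j-\eta\hat b$.

Write $\bar\sigma=\sigma/\sqrt K$.

**Theorem 4.1.** *Suppose Assumptions 2.1–2.3 hold with $\sigma>0$ and $K\ge12(1+\sigma^2)\ell^6$. For every $m\in[T]$, Algorithm 2 with $\eta$ from Lemma B.1 satisfies*
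$$\mathbb E\,\mathrm{BLReg}^+(T)\le C\Big(m(1+V_T)+\ell^4m^2H_{2,T}+\ell^5\frac{\bar\sigma T}{\sqrt m}\Big).$$

For budgets $1\le V\le T$ and $0\le H\le T$, define
$$\Psi=V+H+(\bar\sigma T)^{2/3}V^{1/3}+(\bar\sigma T)^{4/5}H^{1/5},$$
$$m_V=(\bar\sigma T/V)^{2/3},\qquad m_H=(\bar\sigma T/H)^{2/5},\qquad m_*=\min\{m_V,m_H\},$$
where $m_H=\infty$ if $H=0$.

**Corollary 4.2.** *In Theorem 4.1, if $V_T\le V$ and $H_{2,T}\le H$, then $m=\lceil m_*\rceil$ gives $\mathbb E\,\mathrm{BLReg}^+(T)=\widetilde O(\Psi)$.*

Indeed, if $m_*\le1$, then $m=1$ and $\bar\sigma T\le\max\{V,H\}$. Otherwise $m\le2m_*$, and each term in Theorem 4.1 is $\widetilde O(\Psi)$. The choice $m=1$, $K=\widetilde\Theta(T^{2/3})$ recovers the bound of [1] up to logarithms, without knowledge of the budgets.

## 5 Optimality of the Regret Bounds

### 5.1 A Matching Lower Bound

**Theorem 5.1.** *There is an absolute constant $L_0$ such that the following holds for $L,M\ge L_0$ and $\mu\le1/2$. Let $T\ge64$, $1\le V\le T$, $0\le H\le T$ and $0\le\sigma^2\le K$. For every randomized algorithm, some instance satisfying Assumptions 2.1–2.3 has $V_T\le V$, $H_{2,T}\le H$ and*
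$$\mathbb E\,\mathrm{BLReg}(T)\ge c\,\Psi.$$
*The instance has $d_1=1$, $d_2\le2$ and Gaussian noise. For $H=0$, its inner objective is strongly convex and constant in time.*

Together with Theorem 3.1 and Corollary 4.2, this shows that **the minimax regret is $\widetilde\Theta(\Psi)$ for every $\sigma\ge0$ and every $K\ge C(1+\sigma^2)\log^6(2T)$.**

### 5.2 Discussion on the Cost of First-Order Feedback

The hard instance for $H$ is a travelling wave of height $\epsilon^2$ and wavelength $2\pi\epsilon$, with a fixed upper objective. Finding its phase from gradients takes about $\bar\sigma^2/\epsilon^4$ rounds. A drift of $\epsilon^5/\bar\sigma^2$ per round changes the phase within that time, which produces the fifth root. The perturbation has size $\epsilon$ in the Hessian, so second-order feedback detects it much sooner.

**Theorem 5.2.** *In the setting of Corollary 4.2, suppose a query may also return an unbiased estimate of $J_t(x,y)w$ with variance at most $\sigma^2\|w\|^2$. A variant of Algorithm 2 then satisfies*
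$$\mathbb E\,\mathrm{BLReg}^+(T)=\widetilde O\big(V+H+\bar\sigma\sqrt{TV}+(\bar\sigma^2T)^{2/3}H^{1/3}\big).$$

For $V=H=\sigma=1$ and polylogarithmic $K$, this is $\widetilde O(T^{2/3})$. Every first-order algorithm has regret $\widetilde\Omega(T^{4/5})$ on the same class.

## 6 Conclusion and Discussion

The PL condition suffices for fully first-order OBO. We have determined the optimal regret and, for exact gradients, the necessary inner-loop length, both up to logarithmic factors.

Our analysis takes $x$ unconstrained. The stochastic upper bounds assume an oblivious sequence, and the best epoch length uses the budgets. We have not optimized the logarithms or the dependence of the regret on $\kappa$. Finally, $h_t$ includes the motion of partners along the solution set. If partners were required to be nearest points, our upper bounds would still hold, but the optimal dependence on drift might change.

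## Appendix A. Preliminary Lemmas

**Lemma A.1** ([20], Theorem 2 and its proof). *Under Assumption 2.2,*
$$\tfrac\mu2\rho_t^2\le g_t-\min_yg_t\le\tfrac L2\rho_t^2,\qquad \mu\rho_t\le\|\nabla_yg_t\|\le L\rho_t.$$

In particular, $\rho_t(x',y)\le\kappa\|x'-x\|$ for $y\in S_t(x)$. Hence $\rho_t$ is $\kappa$-Lipschitz in $x$.

The next lemma collects essentially known geometry [8, 9, 21]. We prove the form that we need.

**Lemma A.2.** *Let $p=(x,y)\in\mathcal M_t$. Evaluate $J,A,\Pi,G$ at $p$, and put $P=I-AA^+$.*

- *(a) The eigenvalues of $A$ lie in $\{0\}\cup[\mu,L]$.*
- *(b) For $q\in\mathcal M_t$, we have $\|J^\top(q-p)\|\le\frac L2\|q-p\|^2$ and $|f_t(q)-f_t(p)-\langle G,q-p\rangle|\le C\|q-p\|^2$.*
- *(c) If $J^\top\tau=0$, then $\rho_t(p+\tau)\le\frac\kappa2\|\tau\|^2$.*
- *(d) We have $\Pi J=0$, $\Pi^2=\Pi$, $Y\Pi=PY$ and $\|\Pi\|\le2\kappa$. Thus $\|G\|\le2\kappa L$, $\|YG\|\le L$ and $J^\top(0,YG)=0$.*
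- *(e) If $y$ is a nearest point of $S_t(x)$ to $w$, then $w-y\in\operatorname{range}A$.*

*Proof.* Since $y$ is a minimizer, $A\succeq0$. Expanding the PL inequality along an eigenvector with eigenvalue $\lambda$ gives $\lambda^2\ge\mu\lambda$. This proves (a).

Taylor's theorem gives $\|\nabla_yg_t(p+\tau)-J^\top\tau\|\le\frac L2\|\tau\|^2$. This yields the first part of (b) and, with Lemma A.1, part (c). The second part of (b) follows from smoothness, because $\nabla f_t(p)-G=Jw$ with $\|w\|\le L/\mu$.

For (d), take $a\in\ker A$, so that $Ja=(\nabla^2_{xy}g_t\,a,0)$. For a unit vector $e$ and $r>0$, there is $q=(x+re,y_r)\in\mathcal M_t$ with $\|q-p\|\le2\kappa r$. By (b), $r\langle\nabla^2_{xy}g_t\,a,e\rangle=O(r^2)$. Hence $Ja=0$ and $\Pi J=JP=0$. The other claims follow from the definitions.

For (e), let $a\in\ker A$. By (c), $S_t(x)$ contains points $y\pm ra+O(r^2)$. Minimality of $\|w-y\|$ forces $\langle w-y,a\rangle=0$. ∎

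In particular, $\mathrm{BLReg}^+(T)\le CT$ always, and clipping never increases the error in estimating $G_t$.

**Lemma A.3.** *Let rounds $s,t$ be $(v,h)$-close. Let $p\in\mathcal M_s$ and $p'\in\mathcal M_t$ have the same $x$-part, with $\|p-p'\|\le D$. Use primes for the objects of round $t$ at $p'$. Then*
$$\|P-P'\|\le\|\Pi-\Pi'\|\le C(D+\sqrt h),\qquad \|G-G'\|^2\le C\big(D^2+h^2+v+h\|YG\|\big).$$

*Proof.* The first inequality follows from $P=Y\Pi Y^\top$. All left sides are bounded, so assume $D,h\le1$. Put
$$\theta=D+\sqrt h,\qquad \zeta^2=D^2+h^2+v+h\|YG'\|.$$
Fix a unit vector $\tau\in\ker J^\top$ and $r\in(0,1]$. By Lemma A.2(c), some $q\in\mathcal M_s$ differs from $p+r\tau$ only in its $y$-part, by at most $\kappa r^2/2$.

Let $\bar p,\bar q\in\mathcal M_t$ be partners of $p,q$. Both lie within $C(r+D+h)$ of $p'$. Moreover, $\bar q-\bar p=r\tau+(0,\omega)$ with $\|\omega\|\le\kappa r^2/2+2h$. The increments $f_s(q)-f_s(p)$ and $f_t(\bar q)-f_t(\bar p)$ differ by at most $2v$. Applying Lemma A.2(b) at $p$ and at $p'$ therefore gives
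$$r\|J'^\top\tau\|\le C(r^2+\theta^2),\qquad r|\langle G-G',\tau\rangle|\le C(r^2+\zeta^2).$$
Optimize over $r$, using boundedness if $\theta$ or $\zeta$ exceeds $1$. Since $\operatorname{range}\Pi^\top\subseteq\ker J^\top$, we obtain
$$\|\Pi J'\|\le C\theta,\qquad\|\Pi(G-G')\|\le C\zeta.$$
By symmetry, $\|\Pi'J\|\le C\theta$. As $P'A=Y\Pi'J$, it follows that $\|A^+P'\|=\|(A^+)^2AP'\|\le C\theta$. Now use the identities
$$\Pi-\Pi'=\Pi J'A'^+Y-JA^+P'Y,\qquad G-G'=\Pi(G-G')-JA^+P'YG'.$$
They give $\|\Pi-\Pi'\|\le C\theta$ and $\|G-G'\|\le C(\zeta+\theta\|YG'\|)\le C\zeta$. Exchanging $p$ and $p'$ gives the stated form. ∎

## Appendix B. Proof of Section 3

We begin with a regret bound shared by both algorithms, regarding Algorithm 1 as the case $m=1$. Repeat $(f_T,g_T)$ after round $T$ to complete the last of the $N=\lceil T/m\rceil$ epochs.

Epoch $j$ starts in round $s_j=(j-1)m+1$. Let $\bar v_j,\bar h_j$ be the sums of $v_t,h_t$ over $s_j<t\le s_{j+1}$. Any two rounds in $[s_j,s_{j+1}]$ are $(\bar v_j,\bar h_j)$-close, and
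$$\sum_j\bar v_j=V_T,\qquad\sum_j\bar h_j^2\le mH_{2,T}.$$
Let $u_j$ be a nearest point of $S_{s_j}(x^j)$ to $\tilde y^j$, and define
$$p^j=(x^j,u_j),\qquad (a_j,b_j)=G_{s_j}(p^j),\qquad D_j=\rho_{s_j}(x^j,y^j),$$
$$e_j=\max\big\{\|\tilde y^j-u_j\|,\ \|(\hat a,\hat b)-(a_j,b_j)\|,\ \|\tilde y^j-y^j\|-C_0D_j\big\}.$$
Here $C_0$ dominates the displacement constants in Lemma B.2 and in (4) below. It depends only on $L$ and $\mu$.

**Lemma B.1.** *There is a constant $\eta\in(0,1]$ such that every execution satisfies*
$$\frac{\mathrm{BLReg}^+(T)}m+\sum_{j=1}^N\big(\|a_j\|^2+\|b_j\|^2+D_j^2\big)\le C\Big(1+V_T+mH_{2,T}+\sum_{j=1}^Ne_j^2\Big).$$

*Proof.* Until $\eta$ is chosen, $C$ does not depend on it. Lemma A.2(c,d) gives $\rho_{s_j}(x^j,u_j-\eta b_j)\le C\eta^2\|b_j\|$. Accounting for the errors, the step in $x$ and the change of round,
$$D_{j+1}\le C\big(\eta^2\|a_j\|+\eta^2\|b_j\|+e_j+\bar h_j\big).\tag{1}$$
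Let $q\in\mathcal M_{s_j}$ be a partner of $p^{j+1}$, and write $q-p^j=-(\eta^2a_j,\eta b_j)+\omega$. The $x$-part of $\omega$ has norm at most $\eta^2e_j$, and
$$\|\omega\|\le3e_j+C_0D_{j+1}+2e_{j+1}+\bar h_j.$$
By Lemma A.2(b), Young's inequality and (1),
$$\begin{aligned}
f_{s_{j+1}}(p^{j+1})-f_{s_j}(p^j)
&\le\bar v_j-\eta^2\|a_j\|^2-\eta\|b_j\|^2+\eta^2e_j\|a_j\|+\|b_j\|\|\omega\|+C\|q-p^j\|^2\\
&\le\bar v_j-\Big(\frac{\eta^2}2-C\eta^3\Big)\|a_j\|^2-\Big(\frac\eta2-C\eta^2\Big)\|b_j\|^2+\frac C\eta\big(e_j^2+e_{j+1}^2+\bar h_j^2\big).
\end{aligned}$$
Fix $\eta=\min\{1,1/(4C)\}$ and sum over $j<N$. We have $D_1\le M/\mu$, $f_1(p^1)\le M+L(C_0D_1+2e_1)$, $f_{s_N}(p^N)\ge-M$ and $\|(a_N,b_N)\|\le C$. Together with (1), this bounds the sum in the lemma.

Now let round $t$ belong to epoch $j$. Then $\rho_t(x^j,y^j)\le D_j+\bar h_j$, so every $u$ in the definition of $R_t$ lies within $C(D_j+\bar h_j+e_j)$ of $u_j$. Lemma A.3 gives
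$$R_t+\rho_t^2\le C\big(\|a_j\|^2+\|b_j\|^2+D_j^2+e_j^2+\bar h_j^2+\bar v_j\big).$$
Summing over rounds completes the proof. ∎

### B.1 Proof of Theorem 3.1

The next two lemmas control the restoration error and the estimation error.

**Lemma B.2.** *Fix $t,x$, and let $w_{k+1}=w_k-\hat g_k/L$, where $\|\hat g_k-\nabla_yg_t(x,w_k)\|\le\frac12\|\nabla_yg_t(x,w_k)\|$. Then*
$$\rho_t(x,w_k)\le\sqrt\kappa\,e^{-k/(3\kappa)}\rho_t(x,w_0),\qquad\|w_k-w_0\|\le C\rho_t(x,w_0).$$

*Proof.* By smoothness, each step lowers $g_t$ by at least $\frac3{8L}\|\nabla_yg_t\|^2$. The optimality gap thus contracts by the factor $1-3/(4\kappa)$, and Lemma A.1 gives the first bound. Step $k$ has length at most $\frac32\rho_t(x,w_k)$, and summing gives the second. ∎

**Lemma B.3.** *Consider one call to $\mathrm{Residual}(z;B)$, conditionally on the past. Suppose any two of its rounds are $(v,h)$-close. For each such round, fix $p_t\in\mathcal M_t$ with the same $x$-part as $z$ and $\|p_t-z\|\le D$. Put $\nu^2=\sigma^2/(B\delta^2)$, and assume $D,\delta,\nu^2\le1/\ell$.*

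*Then $r_\ell=\bar G+W+Z$, where $\bar G$ is a convex combination of the $G_t(p_t)$ and*
$$\mathbb EZ=0,\qquad\mathbb E\|Z\|^2\le C\ell^3\nu^2,\qquad\mathbb E\|W\|^2\le C\big(\ell^4(D^2+\delta^2)+\ell^2h+e^{-2\ell/\kappa}\big).$$

*Proof.* Let $\bar J_k$ be the mean of $J_t(p_t)$ over batch $k+1$, and put $\Gamma_k=I-\bar J_kY/L$. These matrices are deterministic. By Lemma A.2(a),
$$\|Y\Gamma_kr\|\le\|Yr\|,\qquad\|\Gamma_kr-r\|\le\|Yr\|.$$
Hence any product of at most $\ell$ of them has norm at most $1+\ell$.

Since $J_t$ is Lipschitz, we can write
$$r_{k+1}=\Gamma_kr_k+\beta_k+\zeta_k,\qquad\|\beta_k\|\le(D+\delta)\|Yr_k\|.$$
Here $\beta_k$ is determined by $r_k$, and $\zeta_k$ is conditionally centered with second moment at most $2\nu^2\|Yr_k\|^2$. Similarly, $r_1=r_1^\circ+\beta_0+\zeta_0$, where $r_1^\circ$ is the first-batch mean of $\nabla f_t(p_t)$, $\|\beta_0\|\le LD$ and $\mathbb E\|\zeta_0\|^2\le\nu^2$. Therefore
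$$\mathbb E\|Yr_{k+1}\|^2\le\big((1+2/\ell)^2+2/\ell\big)\mathbb E\|Yr_k\|^2,$$
so $\mathbb E\|Yr_k\|^2\le C$ for all $k\le\ell$.

Define $r^\circ_{k+1}=\Gamma_kr_k^\circ$. Unrolling gives $r_\ell=r_\ell^\circ+W'+Z$, where $W'$ collects the $\beta_k$ and $Z$ collects the $\zeta_k$. The triangle inequality gives $\mathbb E\|W'\|^2\le C\ell^4(D+\delta)^2$. Orthogonality of martingale differences gives the claims about $Z$.

It remains to study $r_\ell^\circ$. Let $\Pi,J,A,P$ belong to the point $p_s$ of the first round of the call, and put $\theta=D+\sqrt h$. Lemma A.3 and $\Pi_tJ_t=0$ give
$$\|\Pi-\Pi_t(p_t)\|+\|P-P_t(p_t)\|+\|\Pi J_t(p_t)\|\le C\theta.$$
Let $\bar G$ be the first-batch mean of $G_t(p_t)$. Since $\|Yr_k^\circ\|\le L$, we obtain $\|\Pi r_\ell^\circ-\bar G\|\le C\ell\theta$.

At each $p_t$, Lemma A.2(a) gives
$$\|(I-P_t)(I-A_t/L)w\|\le(1-1/\kappa)\|(I-P_t)w\|.$$
Replace $P_t$ by $P$ and average over a batch. The numbers $n_k=\|(I-P)Yr_k^\circ\|$ then satisfy $n_{k+1}\le(1-1/\kappa)n_k+C\theta$. Thus
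$$\|(I-\Pi)r_\ell^\circ\|=\|JA^+Yr_\ell^\circ\|\le\kappa n_\ell\le C(e^{-\ell/\kappa}+\theta).$$
Take $W=W'+r_\ell^\circ-\bar G$. ∎

*Proof of Theorem 3.1.* We may assume that $T$ exceeds a large constant, so that $\delta\le1/\ell$. By Lemma B.2, $D:=\|\tilde y_t-u_t\|\le\sqrt\kappa D_t/T$ and $\|\tilde y_t-y_t\|\le C_0D_t$.

If $D\le1/\ell$, apply Lemma B.3 with $h=\nu=0$. Otherwise, clipping bounds the estimation error by $4\kappa L\le C\ell D$. In both cases $e_t\le C\ell^2(1+D_t)/T$. Lemma B.1 now yields
$$\sum_te_t^2\le\frac{C\ell^4}T+\frac{C\ell^4}{T^2}\Big(1+V_T+H_{2,T}+\sum_te_t^2\Big).$$
For large $T$, the last sum can be absorbed on the left. A second application of Lemma B.1 proves the theorem. ∎

### B.2 Proof of Theorem 3.2

We start with a PL chain in the spirit of [22] and use a random rotation argument as in [23]. The additional step bends a fresh chain in every round onto one hidden minimizer.

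Constants in this subsection are absolute. Fix a smooth even $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

**The chain.** Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Put $\phi(r)=\int_{-\infty}^r\chi$ and $N=100K$. With $z_0=1$, define
$$Q(z)=\sum_{i=1}^N\psi(z_{i-1})\phi(z_i).$$
Each term involves two adjacent coordinates. Hence $|Q|\le CN$, $\|\nabla Q\|\le C\sqrt N$, and the second and third derivatives have norm at most $C$.

For $U\in\mathbb R^{d_2\times N}$ with orthonormal columns, set
$$\bar g_U(y)=\tfrac12\|y\|^2-\chi(\|y\|/R)\,Q(U^\top y),\qquad a=U\mathbf 1.$$
Take $R=C_2\sqrt N$, with $C_2\ge2$ so large that the gradient of the second term has norm at most $R/2$. The second and third derivatives of $\bar g_U$ are bounded by $C$. With $z=U^\top y$, there are three cases.

- If $\|y\|\ge R$, then $\|\nabla\bar g_U\|\ge\|y\|/2$.
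- If $\|y\|<R$ and $i$ is the first index with $z_i<1/2$, then the derivative along column $i$ is at most $z_i-\chi(z_i)\le-1/2$.
- If $\|y\|<R$ and all $z_i\ge1/2$, then the derivative along each column equals $z_i-\chi(z_i)$. Hence $\|\nabla\bar g_U\|\ge\|y-a\|$.

In every case, $\|y-a\|\le C\sqrt N\|\nabla\bar g_U(y)\|$. The function is coercive and smooth, so $a$ is its unique minimizer and it is $(c/N)$-PL.

**Moving the minimizer.** Given $y^*$ with $\|y^*\|=\sqrt N$, let $\mathcal T$ be the time-one flow of
$$X_\tau(y)=\chi\big(10\|y-y^*-\tau(a-y^*)\|/\sqrt N\big)(a-y^*).$$
Then $\mathcal T(y^*)=a$. Also, $\mathcal T$ is the identity outside the closed $\sqrt N/5$-neighborhood $\mathcal W$ of the segment $[y^*,a]$.

For $k=1,2,3$ we have $\|D^kX_\tau\|\le CN^{(1-k)/2}$. Grönwall's inequality gives the same bounds for $D^k\mathcal T$, as well as $\|(D\mathcal T)^{-1}\|\le C$. On $\mathcal W$ we have $\|\nabla\bar g_U\|\le C\sqrt N$.

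By the chain rule, $\bar g_U\circ\mathcal T$ has second and third derivatives bounded by $C$. It is $(c/N)$-PL with unique minimizer $y^*$. It is therefore $\mu$-PL if $c_0$ is small enough.

**The instance.** Independently draw $y^*$ uniformly from the sphere of radius $\sqrt N$, a uniform phase $\vartheta\in[0,2\pi]$, and uniformly random frames $U_1,\dots,U_T$. Let $a_t,\mathcal T_t,\mathcal W_t$ correspond to $U_t$, and set
$$g_t(x,y)=\bar g_{U_t}(\mathcal T_t(y)),\qquad f_t(x,y)=\chi(\|y-y^*\|)\sin(x-\vartheta).$$
Then $V_T=H_{2,T}=0$ and $R_t=\cos^2(x_t-\vartheta)$. The function $f_t$ vanishes for $y\notin\mathcal W_t$.

**The queries reveal nothing.** Run the algorithm against a surrogate oracle. It answers query $k$ of round $t$ using $f=0$ and $\bar g_{U_t}$ with $Q$ truncated to its first $k$ terms. This run is independent of $(y^*,\vartheta)$. Its $k$-th query in round $t$ depends on $U_t$ only through the first $k-1$ columns.

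Call the run *good* if $|\langle a_t,y^*\rangle|\le1/20$ for all $t$, and each $k$-th query of a round $t$ with $\|y\|\le2R$ satisfies
$$|\langle y,y^*\rangle|\le1/20,\qquad|(U_t^\top y)_i|\le1/20\quad\text{for all }i\ge k.$$
Given the first $k-1$ columns, each later column is uniform on the unit sphere of a subspace of dimension at least $d_2-N$. Chebyshev's inequality and a union bound show that the run is good with probability at least $3/4$ when $d_2$ is large.

Every $y\in\mathcal W_t$ satisfies $\|y\|\le1.2\sqrt N$ and
$$\langle y,a_t+y^*\rangle\ge0.6N+\langle a_t,y^*\rangle.$$
In a good run, a query of that norm instead satisfies
$$\langle y,a_t+y^*\rangle\le1.2\sqrt{NK}+(N+1)/20<0.2N.$$
So no query lies in $\mathcal W_t$. The omitted terms of $Q$ also contribute nothing near any query. By induction, the true run coincides with the surrogate run on the good event.

In the surrogate run, $\sum_t\cos^2(x_t-\vartheta)$ has mean $T/2$ and is at most $T$. Hence $\mathbb E[\mathrm{BLReg}(T)\mathbf 1_{\rm good}]\ge T/4$. Some fixed instance with $|\langle a_1,y^*\rangle|\le1/20$ therefore has expected regret at least $T/4$. For that instance $0\notin\mathcal W_1$, so $\|\nabla_yg_1(0,0)\|=1$, and all assumptions hold. ∎

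## Appendix C. Proof of Section 4

Near the solution set, gradient steps from different rounds all move toward the same point. This is what allows fine restoration to average across rounds.

**Lemma C.1.** *Let rounds $s,t$ be $(v,h)$-close, and let $u$ be a nearest point of $S_s(x)$ to $w$. If $\rho:=\|w-u\|$ and $h$ are at most $1/(4\kappa)$, then*
$$\|w-\nabla_yg_t(x,w)/L-u\|\le\big(1-\tfrac1{2\kappa}\big)\rho+Ch.$$

*Proof.* Let $u'$ be a nearest point of $S_t(x)$ to $w$, so that $\rho':=\|w-u'\|\le\rho+h$. Lemma A.2(a,e) and Taylor's theorem give
$$\|w-\nabla_yg_t(x,w)/L-u'\|\le(1-1/\kappa)\rho'+\rho'^2/2\le\big(1-\tfrac3{4\kappa}\big)\rho'.$$
Let $q\in S_s(x)$ be a partner of $u'$. By Lemma A.2(e), $w-u=A_s(x,u)a$ with $\|a\|\le\rho/\mu$. Part (b) then gives $2|\langle w-u,q-u\rangle|\le\kappa\rho\|q-u\|^2$. Therefore
$$(\rho+2h)^2\ge\|w-q\|^2\ge\rho^2+\tfrac12\|q-u\|^2.$$
It follows that $\|u'-u\|\le h+\sqrt{8\rho h+8h^2}\le\rho/(4\kappa)+Ch$. The triangle inequality finishes the proof. ∎

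*Proof of Theorem 4.1.* Assume $H_{2,T}\le T$, since otherwise the bound is trivial. Then $\bar h_j\le T$. The constants $C$ below do not depend on $C_1$, which we take large enough. The condition on $K$ gives
$$K_0\ge\frac K{12\ell^2},\qquad\xi\le\frac6{\ell^2},\qquad\delta\le\frac1\ell,\qquad\nu^2\le\frac1\ell,\qquad nB\ge\frac{\ell mK_0}2.\tag{2}$$

**Step 1: robust gradients.** In an estimate from $i$ slots, the group means are independent. They have a common expectation, namely the average of the true gradients over those slots. Each is within $2\sigma/\sqrt{iK_0}$ of it with probability at least $7/8$.

By Hoeffding's inequality, more than half are that close, except with probability $e^{-\ell/4}$. The selected ball then has radius at most $4\sigma/\sqrt{iK_0}$ and contains one of them. So the error is at most $\xi/\sqrt i$, which equals $6\delta^2$ for $i=m$.

Let $\mathcal E_j$ be the event that all robust gradients through epoch $j$ meet this bound, and let $\mathcal E=\mathcal E_N$. Then $\Pr(\mathcal E^c)\le2\ell Te^{-\ell/4}\le1/T$. The event $\mathcal E_j$ is determined before the estimation stage of epoch $j$. Steps 2–4 take place on $\mathcal E_j$.

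**Step 2: coarse restoration.** This stage lies within round $s_j$. Whenever it takes a step, the true gradient has norm greater than $2\xi$, so Lemma B.2 applies. If it stops early, the distance to $S_{s_j}(x^j)$ is at most $4\xi/\mu$.

Provided $D_j\le CT$, the stage therefore moves by at most $CD_j$ and ends at distance
$$\rho^{(0)}\le\min\{1/\ell,\sqrt\kappa D_j\}.$$
The undo rule then gives $\|\tilde y^j-u_j\|\le2$. Clipping gives $D_{j+1}\le C+\bar h_j$, so $D_j\le CT$ holds by induction. We also obtain $e_j\le C$.

If $\bar h_j>\ell^{-2}$, this already shows $e_j^2\le C\ell^4\bar h_j^2$. In Steps 3 and 4, assume $\bar h_j\le\ell^{-2}$.

**Step 3: fine restoration.** Let $\rho^{(k)}$ be the distance to $S_{s_j}(x^j)$ after $k$ steps. Averaging Lemma C.1 over the slots of one step gives
$$\rho^{(k+1)}\le\big(1-\tfrac1{2\kappa}\big)\rho^{(k)}+C(\bar h_j+\delta^2).$$
By (2) and induction, these distances stay below $1/(4\kappa)$, as the lemma requires.

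Step $k$ has length at most $\rho^{(k)}+\bar h_j+6\delta^2$. The total length is at most $C\rho^{(0)}+C\ell(\bar h_j+\delta^2)\le1$, so the stage is not undone. Consequently,
$$\|\tilde y^j-u_j\|\le C(\bar h_j+\delta^2)+\frac1{\ell^2T},\tag{3}$$
$$\|\tilde y^j-y^j\|\le C_0D_j+C\ell(\bar h_j+\delta^2).\tag{4}$$

**Step 4: estimation.** For each round $t$ of the epoch, let $p_t\in\mathcal M_t$ be a partner of $p^j$. Lemma B.3 applies with $D=\|\tilde y^j-u_j\|+\bar h_j\le1/\ell$. By Lemma A.3,
$$\|G_t(p_t)-(a_j,b_j)\|^2\le C\big(\bar h_j^2+\bar v_j+\bar h_j\|b_j\|\big).$$
Let $h^{(i)}$ be the sum of $h_t$ over the changes of round inside call $i$. If $B=1$, each call lies in one slot, so $h^{(i)}=0$. If $B\ge2$, then $B\le2\ell mK_0\delta^2$, and (2) gives $1/n\le4\delta^2$. Since $\sum_ih^{(i)}\le\bar h_j$, in both cases
$$\frac1n\sum_ih^{(i)}\le4\delta^2\bar h_j\le2\delta^4+2\bar h_j^2.\tag{5}$$
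The terms $Z$ of successive calls are martingale differences. By (2), their mean has second moment at most $C\ell^3\nu^2/n\le C\ell^2\delta^2$. We bound the mean of the terms $W$ by Jensen's inequality and (5).

Let $\mathcal F_j$ be the history before estimation. Combining these bounds with (3), (4) and Step 2, every epoch satisfies, on $\mathcal E_j$,
$$\mathbb E[e_j^2\mid\mathcal F_j]\le C\big(\ell^4(\bar h_j^2+\delta^2)+T^{-2}+\bar v_j+\bar h_j\|b_j\|\big).\tag{6}$$

**Step 5: summation.** Put $\Sigma=\mathbb E[\mathbf 1_{\mathcal E}\sum_je_j^2]$, which is finite by Step 2. Lemma B.1, $\|b_j\|\le L$ and $\Pr(\mathcal E^c)\le1/T$ give
$$\mathbb E\sum_j\|b_j\|^2\le C(1+V_T+mH_{2,T}+\Sigma).$$
Sum (6), using $\mathcal E\subseteq\mathcal E_j$. Apply Young's inequality to $\bar h_j\|b_j\|$, with a weight on $\|b_j\|^2$ small enough to absorb $\Sigma$. This yields
$$\Sigma\le C\big(1+V_T+\ell^4mH_{2,T}+\ell^4\delta^2N\big).$$
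Finally, use Lemma B.1 on $\mathcal E$ and the bound $CT$ on $\mathcal E^c$. Since $N\le2T/m$ and $\delta^2\le4\ell\bar\sigma/\sqrt m$, the theorem follows. ∎

## Appendix D. Proof of Section 5

### D.1 Proof of Theorem 5.1

Constants in this subsection are absolute. We bound the expected regret under distributions over instances, which implies the same bound for some fixed instance.

**A common construction.** Let $\chi$ be as in Appendix B.2. Let $\varphi:\mathbb R\to\mathbb R$ be smooth, with $\varphi$ and its first three derivatives bounded by $1$. Define
$$q_\varphi(u,w)=\tfrac12\big(w-\epsilon^2\varphi(u/\epsilon)\chi(w/\epsilon)\big)^2.$$
Then $q_\varphi-w^2/2=\epsilon^3\Theta(u/\epsilon,w/\epsilon)$, where
$$\Theta(\alpha,\beta)=-\beta\chi(\beta)\varphi(\alpha)+\tfrac\epsilon2\chi(\beta)^2\varphi(\alpha)^2.$$
Hence, for $\epsilon\le1$,
$$\|\nabla^k(q_\varphi-w^2/2)\|\le C\epsilon^{3-k},\qquad k=1,2,3.\tag{7}$$
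Fix a small $\epsilon_0\le1/(2\pi)$ and let $\epsilon\le\epsilon_0$. Then $q_\varphi$ is $\frac12$-strongly convex in $w$, with minimum $0$ at $w=\epsilon^2\varphi(u/\epsilon)$. It follows that $(\partial_wq_\varphi)^2\ge q_\varphi$, so $q_\varphi$ is also $\frac12$-PL jointly in $(u,w)$.

Add isotropic Gaussian noise of total variance $\sigma^2$ to each answer. When $\sigma>0$, (7) shows that one query contributes at most $C\epsilon^4/\sigma^2$ to the KL divergence between two such functions.

The *wave with phases $c_t$* is the instance
$$y=(u,w),\qquad f_t=w,\qquad g_t=q_{\sin(\cdot-c_t)}(u,w).$$
It satisfies Assumptions 2.1 and 2.2. Horizontal translation supplies partners with $v_t=0$ and $h_t=\epsilon|c_t-c_{t-1}|$.

Its solution set is the graph of an $\epsilon$-Lipschitz function. So the solution with the same $u$-coordinate as $y_t=(u_t,w_t)$ lies within $2\rho_t$ of $y_t$. There, $G_t$ is the projection of $\nabla f_t$ onto the tangent line. Thus
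$$R_t\ge\tfrac12\epsilon^2\cos^2(u_t/\epsilon-c_t).\tag{8}$$

**The terms $V$ and $H$.** Take $g_t=y^2/2$ and $f_t=\frac12\sin(x-c_t)$. Draw independent uniform phases in $[0,2\pi]$ for the first $\lfloor V\rfloor$ rounds, and then freeze the phase. We have $V_T\le V$ and $H_{2,T}=0$, and the expected regret is at least $\lfloor V\rfloor/8$.

For $H>0$, take the wave with $\epsilon=\epsilon_0$ and fresh uniform phases in the first $\lceil H\rceil$ rounds. Then $V_T=0$ and $H_{2,T}\le H$. By (8), the expected regret is at least $\epsilon_0^2H/4$.

If $m_*\le1$, then $\Psi\le3(V+H)$ and the proof is complete. Otherwise put
$$m=\lceil m_*\rceil,\qquad\epsilon^2=c_1\bar\sigma/\sqrt m,$$
where $c_1$ is a small constant. Then $\epsilon\le\epsilon_0$ and $2m\le4T^{2/3}\le T$. The larger of the last two terms of $\Psi$ equals $\bar\sigma T/\sqrt{m_*}$. It therefore suffices to force regret $cT\epsilon^2$.

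**The case $m_*=m_H$.** Use the wave with $\lfloor T/(2m)\rfloor$ blocks of length $2m$ and independent uniform signs $\theta_j$. In round $i$ of block $j$, set
$$c_t=\theta_j\frac\pi{4m}\min\{i,2m-i\}.$$
Set $c_t=0$ after the last block. Then $V_T=0$ and
$$H_{2,T}\le T\epsilon^2/m^2=c_1\bar\sigma T/m^{5/2}\le H.$$
Fix all signs except $\theta_j$. By the chain rule, the two transcript laws have KL divergence at most $CmK\epsilon^4/\sigma^2=Cc_1^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

At least $m$ rounds of the block have $|c_t|\in[\pi/8,\pi/4]$. In those rounds, every $\alpha$ satisfies
$$\cos^2(\alpha-c_t)+\cos^2(\alpha+c_t)=1+\cos2\alpha\cos2c_t\ge\tfrac14.$$
Averaging (8) over $\theta_j$ gives $\mathbb ER_t\ge\epsilon^2/32$ in each such round. Summing gives $cT\epsilon^2$.

**The case $m_*=m_V$.** Let $d_1=d_2=1$ and $N=\lfloor T/m\rfloor$. For independent uniform signs $\theta_j$, set
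$$\varphi_\theta(r)=a\sum_{j=1}^N\theta_j(r-4j)\chi(r-4j).$$
Choose the constant $a\le1/4$ so that $\varphi_\theta$ and its first three derivatives are bounded by $1/4$. Let $g_t=q_{\varphi_\theta}(x,y)$ in all rounds. In the $j$-th block of $m$ rounds, let
$$f_t(x,y)=y+\epsilon^2\sqrt{1+(x/\epsilon-4j)^2},$$
and keep the last function in any remaining rounds. The assumptions hold, $H_{2,T}=0$, and $V_T\le4\epsilon^2T/m\le V$.

In block $j$, put $r=x_t/\epsilon-4j$. Then
$$F_t'(x_t)=\epsilon\Big(\frac r{\sqrt{1+r^2}}+\varphi_\theta'(r+4j)\Big).$$
If $|r|\ge1$, this has magnitude at least $a\epsilon$. If $|r|<1$, then $\varphi_\theta'(r+4j)=a\theta_j$. In both cases,
$$R_t\ge a^2\epsilon^2\,\mathbf 1\{r\theta_j\ge0\}.$$
Let $\mathbb P_\theta$ be the transcript law, and let $\theta^j$ be $\theta$ with sign $j$ flipped. This flip affects only queries with $|x/\epsilon-4j|<2$, and these intervals are disjoint. Hence
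$$\sum_j\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^j})\le CKT\epsilon^4/\sigma^2\le N/2.$$
By Pinsker's inequality and Cauchy–Schwarz, the average over $j$ of $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^j})$ is at most $1/2$. In each round of block $j$,
$$\Pr(r\theta_j\ge0)\ge\tfrac12\big(1-\mathbb E_\theta\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^j})\big).$$
The expected regret is therefore at least $a^2\epsilon^2mN/4\ge cT\epsilon^2$. ∎

### D.2 Proof of Theorem 5.2

Keep the restoration stages and the definition of $\delta$. In Residual, replace each scaled gradient difference by an oracle estimate of $J_t(x,y)w$. Use $B=\lceil\ell\sigma^2\rceil=\lceil\ell mK_0\delta^4\rceil$, and define $n$ from $B$ as before.

There is now no finite-difference bias. The proof of Lemma B.3 applies with $\nu^2=\sigma^2/B$ and with $\delta$ removed from the bound on $W$. Inequality (5) still holds, and $\nu^2/n\le2\delta^4/\ell$. The squares of (3) and (4) involve $\delta$ only through $\delta^4$.

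Thus (6) holds with $\delta^4$ in place of $\delta^2$, and Step 5 gives
$$\mathbb E\,\mathrm{BLReg}^+(T)=\widetilde O\big(mV+m^2H+\bar\sigma^2T/m\big).$$
Choosing $m=\big\lceil\min\{(\bar\sigma^2T/V)^{1/2},(\bar\sigma^2T/H)^{1/3}\}\big\rceil$ proves the theorem. ∎
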